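# A SHORT CONVERGENCE PROOF FOR THE MULTIOBJECTIVE HYPERBOLIC AUGMENTED LAGRANGIAN ALGORITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This note gives a short proof of the main theorem of Tougma, Kaboré and Somé on their hyperbolic augmented Lagrangian algorithm. Suppose that the problem has a feasible point and that the iterates are approximate global weak Pareto points of the subproblems, with errors tending to zero. Then every accumulation point at which the objectives and constraints are lower semicontinuous is feasible and weakly Pareto optimal. Both conclusions follow from one inequality, without compactness or a bound on the multipliers. Two examples show that the limit need not be Pareto optimal and that stationary points of the subproblems do not suffice.

2020 *Mathematics Subject Classification.* 49M37, 65K05, 90C29.

*Key words and phrases.* Multiobjective optimization, hyperbolic penalty, augmented Lagrangian, weak Pareto point.

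## 1. INTRODUCTION

When several objectives compete, one looks for feasible points at which they cannot all be improved. Constraints can be handled by adding a common penalty to the objectives and solving a sequence of unconstrained problems. The question is then whether the limits of the computed points solve the original problem.

For exterior penalties, the scalar theory of Zangwill [13] was extended to several objectives by White [11] and by Fukuda, Graña Drummond and Raupp [5]. For augmented Lagrangians, Birgin, Floudas and Martínez [2] treated scalar subproblems solved to approximate global optimality, and Cocchi and Lapucci [3] proved convergence to weak Pareto points.

In 2001, Xavier [12] presented the hyperbolic penalty method. In 2014, Costa, Rocha and Fernandes [4] built a scalar augmented Lagrangian method on it. In 2024, Tougma, Kaboré and Somé [10] gave a multiobjective version. Their main result states that accumulation points are feasible and weakly Pareto optimal [10, Theorems 4.2 and 4.3]. They prove each conclusion twice, once for bounded and once for unbounded penalty parameters. The 2026 analysis of the classical scalar augmented Lagrangian by Birgin, De Marchi and Mehlitz has the same four cases [1, Theorems 3.3 and 3.5].

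For the hyperbolic method, this division is unnecessary. The contributions of this note are:

- one estimate, (4.1), which replaces the four cases: its sign gives optimality and its finiteness gives feasibility;
- a proof of both theorems of [10] without compact level sets, and with lower semicontinuity at the limit point in place of continuity near it (as in [10], the problem must be feasible and the subproblem errors must vanish);
- two examples that delimit the result.

The ingredients are known. Comparison with a fixed feasible point is the classical penalty argument [2, 11, 13]. Comparison of a smoothed penalty with the exact $\ell_1$ penalty is standard [7]; see [8] for smoothed penalties in global optimization. The principle that bounded penalized values force feasibility appears in [1, Lemma 3.1]. Testing weak Pareto optimality by the largest difference of objective values is done in [3, 9]. Our contribution is to combine these ideas into a single estimate. No result from these works is needed in the proof.

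Section 2 fixes the definitions and Section 3 recalls the algorithm. Section 4 contains the whole proof, Section 5 the examples, and Section 6 the conclusion.

## 2. PRELIMINARIES

Given functions $f_1,\dots,f_q,g_1,\dots,g_p:\mathbb R^n\to\mathbb R$, consider

$$
\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{over}\quad \mathcal X=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,p\}. \tag{2.1}
$$

We write $[t]_+=\max\{0,t\}$ and $e=(1,\dots,1)\in\mathbb R^q$. The norm is Euclidean, and inequalities between vectors are componentwise.

**Definition 2.1.** A point $x^*\in\mathcal X$ is *Pareto optimal* if no $y\in\mathcal X$ satisfies $F(y)\le F(x^*)$ and $F(y)\ne F(x^*)$. It is *weakly Pareto optimal* if no $y\in\mathcal X$ satisfies $F(y)<F(x^*)$, that is, if

$$
\max_{j}\{f_j(y)-f_j(x^*)\}\ge 0\quad\text{for all }y\in\mathcal X. \tag{2.2}
$$

**Definition 2.2** (cf. [6]). Let $\epsilon\ge0$. A point $x$ is an *$\epsilon$-Pareto point* of $G:\mathbb R^n\to\mathbb R^q$ if, for every $y\in\mathbb R^n$, some index $j$ satisfies $G_j(x)\le G_j(y)+\epsilon$.

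This term is not defined in [10]. The proofs there use the property above with $\epsilon=0$; see [10, (4.8) and (4.15)]. Definition 2.2 covers that reading. It also covers Pareto points, weak Pareto points, and their usual approximate versions with additive error $\epsilon e$.

## 3. THE HYPERBOLIC AUGMENTED LAGRANGIAN METHOD

### 3.1. Principle

At iteration $k$, the method of [10] works with $\mathcal L_k(x)=F(x)+\mathcal P_k(x)\,e$, where

$$
\mathcal P_k(x)=\frac12\sum_{i=1}^p\delta_i^k\,[g_i(x)]_+^2+\tau_k\sum_{i=1}^p\Big(g_i(x)+\sqrt{g_i(x)^2+\mu_k^2}\Big).
$$

Here the $\delta_i^k$ are the multipliers, $\tau_k$ is the penalty parameter, and $\mu_k$ is the smoothing parameter.

### 3.2. Algorithm

**Algorithm 1** ([10]).

*Data:* $\tau_1>0$, $\sigma>1$, $\mu_1\ge0$, $0\le\zeta<1/\sigma$, $\nu\in[0,1)$, $\delta^+>0$, $\delta^1\in[0,\delta^+]^p$, any $V^0\in\mathbb R^p$, and tolerances $\epsilon_k\ge0$.

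For $k=1,2,\dots$:

1. Find an $\epsilon_k$-Pareto point $x^k$ of $\mathcal L_k$.
2. For each $i$, put
$$
\delta_i^{k+1}=\begin{cases}\min\Big\{\delta_i^k+\tau_k\Big(1+\dfrac{g_i(x^k)}{\sqrt{g_i(x^k)^2+\mu_k^2}}\Big),\ \delta^+\Big\}&\text{if }g_i(x^k)>0,\\[2mm] 0&\text{otherwise,}\end{cases}
$$
and $V_i^k=\min\{-g_i(x^k),\delta_i^{k+1}\}$.
3. Put $\mu_{k+1}=\zeta\mu_k$.
4. If $\|V^k\|\le\nu\|V^{k-1}\|$, put $\tau_{k+1}=\tau_k$. Otherwise put $\tau_{k+1}=\sigma\tau_k$.

The condition $\zeta\ge0$ is implicit in [10], where $\mu_k$ is a decreasing parameter. By induction, all the $\delta_i^k$ and $\mu_k$ are nonnegative.

## 4. CONVERGENCE ANALYSIS

We work under three assumptions.

**Assumption A.** The set $\mathcal X$ is nonempty.

**Assumption B.** Algorithm 1 generates a sequence $\{x^k\}$, and $x^k\to x^*$ and $\epsilon_k\to0$ along an infinite set $K\subseteq\mathbb N$.

**Assumption C.** The functions $f_j$ and $g_i$ are lower semicontinuous at $x^*$.

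Assumption A is necessary for either conclusion. It is used tacitly in [10], whose feasibility proof selects a feasible point. Assumption B corresponds to Assumptions 3 and 4 of [10], and Assumption C weakens their Assumption 2. We do not impose their Assumption 1 (compact level sets) or their Assumption 5 (on $\tau_k\mu_k$).

The following estimate yields both theorems.

**Proposition 4.1.** *Under Assumptions B and C, every $y\in\mathcal X$ satisfies*

$$
0\ \le\ \limsup_{k\in K}\ 2\tau_k\sum_{i=1}^p[g_i(x^k)]_+\ \le\ \max_j\{f_j(y)-f_j(x^*)\}. \tag{4.1}
$$

*Proof.* For $t\in\mathbb R$ and $\mu\ge0$, adding $t$ to $|t|\le\sqrt{t^2+\mu^2}\le|t|+\mu$ gives

$$
2[t]_+\le t+\sqrt{t^2+\mu^2}\le 2[t]_++\mu .
$$

Hence $\mathcal P_k(x^k)\ge2\tau_k\sum_i[g_i(x^k)]_+$ and, as $y$ is feasible, $\mathcal P_k(y)\le p\tau_k\mu_k$. By Step 1, some $j$ satisfies $f_j(x^k)+\mathcal P_k(x^k)\le f_j(y)+\mathcal P_k(y)+\epsilon_k$. Therefore

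$$
0\le 2\tau_k\sum_{i=1}^p[g_i(x^k)]_+\le\max_j\{f_j(y)-f_j(x^k)\}+\epsilon_k+p\tau_k\mu_k .
$$

Steps 3 and 4 give $\tau_k\mu_k\le(\sigma\zeta)^{k-1}\tau_1\mu_1\to0$. Taking upper limits along $K$ and using the lower semicontinuity of the finitely many $f_j$, we obtain (4.1). $\square$

Feasibility follows because the right side of (4.1) is finite.

**Theorem 4.2** (Admissibility). *Under Assumptions A–C, $x^*\in\mathcal X$.*

*Proof.* Suppose that $g_i(x^*)>c>0$ for some $i$. By Assumption C, $g_i(x^k)>c$ for all large $k\in K$. Then (4.1), applied to any $y\in\mathcal X$, shows that the nondecreasing sequence $\{\tau_k\}$ is bounded along $K$, and hence bounded. The test in Step 4 thus succeeds for all large $k$, so $V^k\to0$. This contradicts $V_i^k\le-g_i(x^k)<-c$ for large $k\in K$. $\square$

Optimality follows because the right side of (4.1) is nonnegative.

**Theorem 4.3** (Optimality). *Under Assumptions A–C, $x^*$ is weakly Pareto optimal for problem (2.1).*

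*Proof.* The point $x^*$ is feasible by Theorem 4.2, and (4.1) gives (2.2). $\square$

**Remark 4.4.** The argument also avoids a gap in [10]. After equation (4.12) there, continuity is invoked to obtain $f_j(x^k)-f_j(y)+c>\epsilon_k$, where $c$ is a fixed constant derived from the constraints. Continuity does not give this, since at an infeasible limit $f_j(y)-f_j(x^*)$ may exceed $c$. Keeping the factor $\tau_k$ in (4.1) removes the need for such a comparison.

## 5. EXAMPLES AND THE PRACTICAL ALGORITHM

This section plays no part in the proof. In both examples, $n=p=1$, $q=2$, $g_1(x)=x^2-1$, and $\mu_1,\zeta>0$. Thus $\mathcal X=[-1,1]$. The penalty $\mathcal P_k$ is a differentiable, strictly increasing function of $g_1(x)$, so it is even and has $0$ as its unique minimizer. In both examples $F$ is smooth and has compact level sets.

**Example 5.1.** Let $F(x)=(0,(x-1)^2)$. The point $x^k=0$ is the unique minimizer of the first component of $\mathcal L_k$, so it is an exact Pareto point of every subproblem. However, $F(1)=(0,0)$ dominates $F(0)=(0,1)$, so the limit is not Pareto optimal. The word "weakly" therefore cannot be removed from Theorem 4.3. In particular, "Pareto-optimal" in the abstract of [10] must be read in the weak sense, as in the theorem stated there.

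**Example 5.2.** The practical variant [10, Algorithm 2] only seeks approximately Pareto-stationary points of the subproblems. Let $f_1(x)=f_2(x)=(x^2-1)^2$. Both components of $\mathcal L_k$ are even and differentiable, so $x^k=0$ is exactly stationary for every $k$. Yet $F(1)=(0,0)<(1,1)=F(0)$. Hence Theorem 4.3 fails in general if Step 1 asks only for stationarity.

## 6. CONCLUSION

The convergence theorem of [10] reduces to the estimate (4.1). For a feasible problem whose subproblems are solved globally with vanishing errors, this estimate gives feasibility and weak Pareto optimality at every accumulation point where the data are lower semicontinuous. It rests on two facts: the penalty is at least $2\tau_k$ times the total constraint violation, and it tends to zero on the feasible set. The multipliers enter only through their sign, so the same proof applies to any update rule that keeps them nonnegative.
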